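\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Games of Impulse Control and Stopping:\\ Corrected Verification Theorems from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-horizon game in which one player moves a jump-diffusion by costly impulses and the other decides when to stop. Mguni (2018) stated verification theorems for the zero-sum and non-zero-sum versions. We derive corrected forms of both from one identity for the payoff. The identity takes one application of It\^o's formula and one passage to the limit, and the theorems follow by reading off three signs. The zero-sum theorem is false as printed, so we add three hypotheses which its original proof uses: a differential inequality in the stopping region, uniform integrability of the candidate function rather than of its negative part, and existence of the candidate control. Examples show that none can be omitted. The non-zero-sum theorem is proved under the last two of these and a consistency condition at the impulses.
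\end{abstract}

\section{Introduction}

An investor who pays a fixed fee for each capital injection can act only at isolated times, and must also decide when to withdraw from a firm that may fail. Mguni \cite{M} models these decisions as a game between an impulse controller and a stopper. The main results of that paper are two verification theorems. They assert that a sufficiently smooth solution of certain quasi-variational inequalities is the value of the zero-sum game \cite[Theorem 6.1]{M}, and that a pair of solutions gives a Nash equilibrium of the non-zero-sum game \cite[Theorem 7.1]{M}.

Our aim is a short proof of these theorems. We compute the difference between the payoff and the candidate function exactly. It consists of a running term, an impulse term and a terminal term, and the hypotheses prescribe the sign of each. The computation also shows that the printed statements omit conditions without which they fail. What we prove is therefore the corrected statements, and Section \ref{sec:main} lists the changes.

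\subsection*{Theoretical Background}

Impulse control is linked to quasi-variational inequalities through the work of Bensoussan and Lions \cite{BL}. For jump-diffusions, verification theorems for stopping and for impulse control are given in \cite{OS}, and one for a game between a continuous controller and a stopper is given in \cite{BHOT}. Verification by superharmonic functions is developed in \cite{C,BCS}.

\subsection*{Organisation}

Section \ref{sec:lit} discusses the closest proofs. Section \ref{sec:game} defines the game and Section \ref{sec:main} compares our statements with those of \cite{M}. The whole zero-sum proof is in Section \ref{sec:zero}, and Section \ref{sec:nonzero} treats non-zero-sum payoffs. Section \ref{sec:ex} contains a solved game and the counterexamples. The Appendix has two complements, on piecewise smooth functions and on existence of the candidate control. The proofs of the theorems do not use them.

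\section{Current Literature}\label{sec:lit}

The argument in \cite{M} applies Dynkin's formula between successive impulses and sums the results. It then takes limits in the number of impulses and in a truncation of the stopping time. This is done twice for each theorem.

The shortest related proof we know is that of Campi and De Santis \cite[Theorem 2.1]{CD}, which builds on A\"id et al.\ \cite{ABCCV}. They already apply It\^o's formula across the impulses. They do so once for each player, with a two-parameter localisation each time, and then repeat both arguments for the equalities. Their theorem concerns continuous diffusions on an infinite horizon, and neither contains nor is contained in the theorems below. Games of impulse control and stopping have also been studied through viscosity solutions \cite{M2} and backward equations \cite{P}.

\subsection*{Contributions}

We carry out the stochastic calculus once, before choosing a player or a strategy. One localising sequence handles both the boundary of the domain and large values of the state. There is no summation over intervals, no limit in the number of impulses, no exhaustion of the continuation region and no second limiting argument for the equalities. No result of \cite{M} is used. We need only It\^o's formula, the compensation formula for a Poisson measure and the standard convergence theorems.

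The use of an exact identity is not new. For continuous controls it is known as the \emph{fundamental identity}; see \cite{GR} and \cite[Proposition 5.5]{FG}. Christensen \cite[Lemma 2.1]{C} has a one-player impulse version in which the function is the resolvent of the running reward. A discrete analogue is potential-based reward shaping \cite{NHR}. Our contribution is to reduce both game theorems to such an identity, with jumps and an exit boundary, and to identify the hypotheses missing from \cite{M}.

\section{Description of The Game}\label{sec:game}

\subsection*{The Dynamics}

Fix $T<\infty$, an open set $S\subset\R^p$, and a starting point $y_0=(t_0,x_0)$ in $Q=[0,T]\times S$. We work with a filtration $(\mathcal F_s)$ satisfying the usual conditions. Relative to it, $B$ is a Brownian motion and $N$ is a Poisson random measure with $\sigma$-finite intensity $ds\,\nu(dw)$ and compensated measure $\tilde N$. Between impulses the state obeys
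\[
dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dB_s+\int\gamma(X_{s-},w)\,\tilde N(ds,dw).
\]

Player I chooses $u=[\tau_j,\xi_j]_{j\ge1}$. The $\tau_j$ are stopping times in $[t_0,T]\cup\{\infty\}$, strictly increasing while finite, and $\xi_j$ is $\mathcal F_{\tau_j}$-measurable with values in a nonempty Borel set $\cZ\subset\R^p$. Let $\check X_s$ be the state at time $s$ after any Poisson jump but before any impulse, with $\check X_{t_0}=x_0$. Then $X_{\tau_j}=\Gamma(\check X_{\tau_j},\xi_j)$, where $\Gamma:S\times\cZ\to\R^p$, and $X_s=\check X_s$ at all other times. As in \cite{M}, $\Gamma$ is defined only for states in $S$, so impulses can be made only from $S$. Put
\[
Y_s=(s,X_s),\qquad \check Y_s=(s,\check X_s),\qquad \tau_S=T\wedge\inf\{s\ge t_0:Y_s\notin Q\}.
\]
The game ends at $\tau_S$ at the latest. We write $Y^u$ when the control must be shown.

Player II chooses $\rho$ from the set $\cT$ of stopping times with values in $[t_0,T]$. With $\theta=\rho\wedge\tau_S$, player I minimises and player II maximises
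\[
J(u,\rho)=\E\Big[\int_{t_0}^{\theta}f(Y_s)\,ds+\sum_{\tau_j\le\theta}c(\tau_j,\xi_j)+G(Y_\theta)\Big].
\]

\begin{definition}
A control is \emph{admissible}, $u\in\cU$, if it makes finitely many impulses almost surely and the variables $\int_{t_0}^{\tau_S}|f(Y_s)|\,ds$ and $G(Y_\tau)$ are integrable for every stopping time $\tau\le\tau_S$. Then $J(u,\rho)\in(-\infty,\infty]$ is defined.
\end{definition}

\subsection*{Standing Assumptions}

All data are Borel. The coefficients $\mu,\sigma,\gamma$ are Lipschitz and of linear growth in $x$, uniformly in $s$, with $\gamma$ measured in $L^2(\nu)$. The function $G$ is continuous on $Q$, and $c\ge0$.

\subsection*{Notation}

For $y=(s,x)$, with $\nabla$ acting on $x$, let
\begin{align*}
r_\phi(y,w)&=\phi(s,x+\gamma(x,w))-\phi(y)-\nabla\phi(y)\cdot\gamma(x,w),\\
\A_0\phi&=\partial_s\phi+\mu\cdot\nabla\phi+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2\phi),
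\qquad \A\phi=\A_0\phi+\int r_\phi(\cdot,w)\,\nu(dw),\\
\M\phi(y)&=\inf_{z\in\cZ}\,[\phi(s,\Gamma(x,z))+c(s,z)].
\end{align*}
Thus $\A$ is the operator $\partial_s+\mathcal L$ of \cite{M}. A relation holds \emph{on $D$ along $u$} if almost surely it holds at $Y^u_s$ for almost every $s<\tau_S$ with $Y^u_s\in D$. It suffices that it hold on $D$ outside a set in which $Y^u$ spends no time.

\begin{definition}\label{def:test}
A \emph{test function} is a Borel function $\phi:[0,T]\times\R^p\to\R$ of class $C^{1,2}(Q)\cap C(\bar Q)$ such that, for each $u\in\cU$ and with $\tau$ ranging over stopping times $\tau\le\tau_S$:
\begin{enumerate}[leftmargin=12mm]
\item[(T3)] the variables $\phi(Y_\tau)$ are uniformly integrable;
\item[(T4)] each $\phi(\check Y_\tau)$ is integrable.
\end{enumerate}
\end{definition}

The labels follow \cite{M}. Our (T4) is implied by the condition (T4) there, because $\check Y_\tau$ is the state at $\tau$ when all impulses from $\tau$ onwards are cancelled. The proof of Lemma \ref{lem} shows that the integral defining $\A\phi$ converges absolutely along every $u\in\cU$.

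The continuation regions and the candidate stopping rule are
\[
D_1=\{y\in Q:\phi(y)<\M\phi(y)\},\qquad D_2=\{y\in Q:\phi(y)>G(y)\},
\]
\begin{equation}\label{eq:rho}
\hat\rho^{\,u}=\tau_S\wedge\inf\{s>t_0:Y^u_s\notin D_2\}.
\end{equation}

\begin{definition}
A \emph{$\phi$-control} is a control $\hat u=[\hat\tau_j,\hat\xi_j]\in\cU$ under which, almost surely, $Y_s\in D_1$ for almost every $s<\tau_S$ and every impulse satisfies
\begin{equation}\label{eq:opt}
\phi(\check Y_{\hat\tau_j})=\phi(Y_{\hat\tau_j})+c(\hat\tau_j,\hat\xi_j).
\end{equation}
\end{definition}

The control proposed in \cite{M}, where $\phi\le\M\phi$, waits until the state is outside $D_1$ and then applies a minimiser in $\M\phi$. Whenever this prescription defines an admissible control, it is a $\phi$-control.

\section{Statement of Main Results}\label{sec:main}

Let $\phi\le\M\phi$ be a test function which equals $G$ at $Y_{\tau_S}$ under every control and solves
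\[
\max\big\{\min\{\A\phi+f,\ \M\phi-\phi\},\ G-\phi\big\}=0\quad\text{on }Q.
\]
Theorem \ref{thm:zero} shows that if a $\phi$-control exists, then it is optimal, the rule \eqref{eq:rho} is optimal, and $\phi$ is the value. Theorem \ref{thm:nash} is the analogue for Nash equilibria.

Theorem 6.1 of \cite{M} cannot be proved as printed. We add three hypotheses, each of which is used in the proof given there.
\begin{enumerate}[label=(\alph*)]
\item \emph{$\A\phi+f\le0$ along $\hat u$ on all of $D_1$.} The printed theorem asks for equality on $D_1\cap D_2$ only, but its proof uses the equality up to an arbitrary stopping time. Example \ref{ex:sign} refutes the printed version. Corollary \ref{cor} shows that, given the other hypotheses, its conclusion implies (a).
\item \emph{Uniform integrability of $\phi$.} The printed (T3) concerns only $\phi^-$, but the proof also bounds $\phi$ from above by an integrable variable. Example \ref{ex:ui} shows that $\phi^-$ is not enough.
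\item \emph{Existence of $\hat u$.} The proof in \cite{M} starts from an admissible $\hat u$. Such a control need not exist (Example \ref{ex:exist}). Proposition \ref{prop:exist} gives sufficient conditions.
\end{enumerate}
For \cite[Theorem 7.1]{M} we add (b), (c) and condition (v$'$) of Theorem \ref{thm:nash}.

Two printed conditions need interpretation. We read the limit condition (v) of \cite{M} as the boundary condition $\phi=G$ at $Y_{\tau_S}$, and in the non-zero-sum game also at the time \eqref{eq:rho}. Imposing it at every stopping time would force $\phi=G$ along all paths. We read (T1) as saying that no time is spent on either free boundary, so that the differential inequalities of \cite{M} hold along controls in our sense.

Our other hypotheses are the same as or weaker than the printed ones. For instance, $\A\phi+f\ge0$ is required only on $D_2$, and the state may jump over $\partial S$.

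\section{Zero-Sum Games of Impulse Control and Stopping}\label{sec:zero}

\begin{theorem}[Verification theorem, zero-sum case]\label{thm:zero}
Let $\phi$ be a test function and $\hat u$ a $\phi$-control. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $G\le\phi\le\M\phi$ on $Q$;
\item $\A\phi+f\ge0$ on $D_2$ along every $u\in\cU$;
\item $\A\phi+f\le0$ on $D_1$ along $\hat u$;
\item $\phi(Y^u_{\tau_S})=G(Y^u_{\tau_S})$ almost surely for every $u\in\cU$.
\end{enumerate}
Put $\hat\rho=\hat\rho^{\,\hat u}$. Then for all $u\in\cU$ and $\rho\in\cT$,
\begin{equation}\label{eq:saddle}
J(\hat u,\rho)\le\phi(y_0)\le J(u,\hat\rho^{\,u}).
\end{equation}
Consequently
\begin{equation}\label{eq:value}
\phi(y_0)=J(\hat u,\hat\rho)=\inf_{u\in\cU}\sup_{\rho\in\cT}J(u,\rho)=\sup_\beta\inf_{u\in\cU}J(u,\beta(u)),
\end{equation}
where $\beta$ ranges over any class of stopping rules $\cU\to\cT$ containing $u\mapsto\hat\rho^{\,u}$. If, as assumed in \cite{M}, the game on $\cU\times\cT$ has a value, then also $\phi(y_0)=\sup_{\rho\in\cT}\inf_{u\in\cU}J(u,\rho)$.
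\end{theorem}

The proof rests on the following identity, which uses none of (i)--(iv).

\begin{lemma}\label{lem}
Let $\phi$ be a test function, $u\in\cU$, $\rho\in\cT$ and $\theta=\rho\wedge\tau_S$. Put
\[
R_t=\int_{t_0}^t(\A\phi+f)(Y_s)\,ds+\sum_{\tau_j\le t}\big[\phi(Y_{\tau_j})+c(\tau_j,\xi_j)-\phi(\check Y_{\tau_j})\big].
\]
Suppose that up to time $\theta$, and up to null sets, the integrand and the summands are either all nonnegative or all nonpositive. Then
\begin{equation}\label{eq:id}
J(u,\rho)=\phi(y_0)+\E[R_\theta]-\E\big[(\phi-G)(Y_\theta)\big].
\end{equation}
\end{lemma}

\begin{proof}
Choose compact sets $K_n\ni y_0$ with union $Q$, each contained in the relative interior of the next. Let
\[
\theta_n=\theta\wedge\inf\{s\ge t_0:Y_s\notin K_n\text{ or }\check Y_s\notin K_n\}.
\]

\emph{Step 1: It\^o's formula.} Let $\psi=\chi\phi$, where $\chi$ is a smooth cutoff with compact support in $Q$ and $\chi=1$ near $K_n$. Apply It\^o's formula to $\psi$, splitting each jump into its Poisson part and its impulse:
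\begin{align}
\psi(Y_{\theta_n})=\psi(y_0)&+\int_{t_0}^{\theta_n}\A_0\psi(Y_s)\,ds+\int_{t_0}^{\theta_n}\!\!\int r_\psi(Y_{s-},w)\,N(ds,dw)\notag\\
&+\sum_{\tau_j\le\theta_n}\big[\psi(Y_{\tau_j})-\psi(\check Y_{\tau_j})\big]+m_n.\label{eq:ito}
\end{align}
Here $m_n$ is the sum of the integrals of $\nabla\psi^{\top}\sigma$ against $B$ and of $\nabla\psi\cdot\gamma$ against $\tilde N$. It has mean zero because $Y_{s-}\in K_n$ for $t_0<s\le\theta_n$. Only $Y_{\theta_n}$ and $\check Y_{\theta_n}$ can lie outside $K_n$, so replacing $\psi$ by $\phi$ adds $(\phi-\psi)(Y_{\theta_n})$ to both sides. Hence \eqref{eq:ito} holds for $\phi$.

By Taylor's formula for $\psi$, a Poisson jump landing in $K_n$ has $|r_\phi|\le C_n|\gamma|^2$. Only a jump at $\theta_n$ can land elsewhere, and it has $|r_\phi|\le|\phi(\check Y_{\theta_n})|+C_n(1+|\gamma|^2)$. By (T4), the $N$-integral of $|r_\phi|$ therefore has finite mean. So $N$ may be replaced by $ds\,\nu(dw)$ at the price of another term of mean zero. Adding the running and impulse costs and taking expectations gives
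\begin{equation}\label{eq:n}
\E\Big[\int_{t_0}^{\theta_n}f(Y_s)\,ds+\sum_{\tau_j\le\theta_n}c(\tau_j,\xi_j)+\phi(Y_{\theta_n})\Big]=\phi(y_0)+\E[R_{\theta_n}].
\end{equation}

\emph{Step 2: the limit.} Let $\bar\theta=\lim\theta_n$. Either $\theta_n=\theta$ eventually, or $\theta_n<\theta$ for all $n$. Consider the second event. There $Y_{\theta_n},\check Y_{\theta_n}\in Q$, so right continuity gives $\theta_n<\bar\theta$. The path thus leaves every $K_n$ before $\bar\theta$, and $Y_{\bar\theta-}\in\bar Q\setminus Q$. Almost surely on this event $N$ has no atom at $\bar\theta$, since
\[
\E\big[N((\theta_n,\bar\theta]\times W)\big]=\nu(W)\,\E[\bar\theta-\theta_n]\to0\qquad\text{whenever }\nu(W)<\infty .
\]
So $\check Y_{\bar\theta}=Y_{\bar\theta-}\notin Q$. No impulse is possible from this state, and $\bar\theta=\tau_S=\theta$.

On both events, then, $\theta_n\uparrow\theta$, $\phi(Y_{\theta_n})\to\phi(Y_\theta)$, and every impulse made by time $\theta$ is made by some $\theta_n$. Let $n\to\infty$ in \eqref{eq:n}, using dominated convergence for $f$, monotone convergence for $c$ and $R$, and (T3) for $\phi$. Subtracting $\E[(\phi-G)(Y_\theta)]$ gives \eqref{eq:id}.
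\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Under $(\hat u,\rho)$ the integrand of $R$ is nonpositive by (iii), the summands vanish by \eqref{eq:opt}, and $(\phi-G)(Y_\theta)\ge0$ by (i) and (iv). So \eqref{eq:id} gives $J(\hat u,\rho)\le\phi(y_0)$.

Under $(u,\hat\rho^{\,u})$ the integrand is nonnegative by (ii), and the summands are nonnegative because $\phi\le\M\phi$. Also $(\phi-G)(Y_\theta)=0$. This is (iv) if $\theta=\tau_S$, and otherwise it holds because $Y$ is right-continuous and $D_2$ is open in $Q$. So \eqref{eq:id} gives $J(u,\hat\rho^{\,u})\ge\phi(y_0)$.

This proves \eqref{eq:saddle}. Taking $(u,\rho)=(\hat u,\hat\rho)$ gives the first equality in \eqref{eq:value}. The others follow from
\[
\inf_u\sup_\rho J(u,\rho)\le\phi(y_0)\le\sup_\beta\inf_uJ(u,\beta(u))\le\inf_u\sup_\rho J(u,\rho).
\]
The last assertion holds because having a value means that $\sup_\rho\inf_uJ=\inf_u\sup_\rho J$.
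\end{proof}

Since \eqref{eq:id} is exact, it also measures what is lost when (iii) is left out.

\begin{corollary}\label{cor}
Let $\phi$ be a test function satisfying \textup{(i)} and \textup{(iv)}, and let $\hat u$ be a $\phi$-control. Suppose, as in \cite{M}, that $\A\phi+f\ge0$ on all of $Q$ along $\hat u$. Then
\[
\sup_{\rho\in\cT}J(\hat u,\rho)=\phi(y_0)+\E\int_{t_0}^{\tau_S}(\A\phi+f)(Y^{\hat u}_s)\,ds .
\]
In particular, $\hat u$ holds player II to $\phi(y_0)$ if and only if \textup{(iii)} holds.
\end{corollary}

\begin{proof}
In \eqref{eq:id}, $R$ is nondecreasing and its summands vanish. The term $(\phi-G)(Y_\theta)$ is nonnegative and vanishes when $\theta=\tau_S$. So $\rho=\tau_S$ attains the supremum.
\end{proof}

\section{Games of Impulse Control and Stopping with Non-Zero-Sum Payoff}\label{sec:nonzero}

Now player $i\in\{1,2\}$ maximises
\[
J_i(u,\rho)=\E\Big[\int_{t_0}^{\theta}f_i(Y_s)\,ds-\sum_{\tau_j\le\theta}c_i(\tau_j,\xi_j)+G_i(Y_\theta)\Big],\qquad\theta=\rho\wedge\tau_S .
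\]
The standing assumptions and the definition of $\cU$ apply to both sets of data. Let
\[
\M_1\phi_1(s,x)=\sup_{z\in\cZ}\,[\phi_1(s,\Gamma(x,z))-c_1(s,z)].
\]
Define the subsets $D_1=\{\phi_1>\M_1\phi_1\}$ and $D_2=\{\phi_2>G_2\}$ of $Q$, and define $\hat\rho^{\,u}$ by \eqref{eq:rho}. As in \cite{M}, this rule is applied to whichever path player I produces.

\begin{theorem}[Verification theorem, non-zero-sum case]\label{thm:nash}
Let $\phi_1,\phi_2$ be test functions, and let $\hat u$ be a $(-\phi_1)$-control for the cost $c_1$. Suppose that
\begin{enumerate}[label=\textup{(\roman*$'$)}]
\item $\phi_1\ge\M_1\phi_1$ and $\phi_2\ge G_2$ on $Q$;
\item $\A\phi_1+f_1\le0$ on $D_2$ along every $u\in\cU$, and $\A\phi_2+f_2\le0$ on $D_1$ along $\hat u$;
\item $\A\phi_i+f_i=0$ on $D_1\cap D_2$ along $\hat u$, for $i=1,2$;
\item for every $u\in\cU$, almost surely $\phi_1=G_1$ at $Y^u_{\hat\rho^u}$ and $\phi_2=G_2$ at $Y^u_{\tau_S}$;
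\item $\phi_2(\check Y_{\hat\tau_j})=\phi_2(Y_{\hat\tau_j})-c_2(\hat\tau_j,\hat\xi_j)$ almost surely at every impulse of $\hat u$.
\end{enumerate}
Then $\hat u$ and the rule $u\mapsto\hat\rho^{\,u}$ form a Nash equilibrium. That is, with $\hat\rho=\hat\rho^{\,\hat u}$ and for all $u\in\cU$, $\rho\in\cT$,
\[
J_1(u,\hat\rho^{\,u})\le J_1(\hat u,\hat\rho)=\phi_1(y_0),\qquad J_2(\hat u,\rho)\le J_2(\hat u,\hat\rho)=\phi_2(y_0).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} to $-\phi_i$ and the data $(-f_i,c_i,-G_i)$, and change sign:
\begin{equation}\label{eq:id2}
J_i(u,\rho)=\phi_i(y_0)+\E[R^i_\theta]-\E\big[(\phi_i-G_i)(Y_\theta)\big].
\end{equation}
Here $R^i$ has integrand $\A\phi_i+f_i$ and summands $\phi_i(Y_{\tau_j})-c_i(\tau_j,\xi_j)-\phi_i(\check Y_{\tau_j})$. As before, $\phi_2=G_2$ at $Y_{\hat\rho}$, by (iv$'$) and right continuity. The signs are therefore as follows.
\begin{center}
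\begin{tabular}{llll}
\toprule
Payoff & Integrand & Summands & $(\phi_i-G_i)(Y_\theta)$\\
\midrule
$J_1(u,\hat\rho^{\,u})$ & $\le0$ by (ii$'$) & $\le0$ by (i$'$) & $=0$ by (iv$'$)\\
$J_2(\hat u,\rho)$ & $\le0$ by (ii$'$) & $=0$ by (v$'$) & $\ge0$ by (i$'$), (iv$'$)\\
$J_i(\hat u,\hat\rho)$ & $=0$ by (iii$'$) & $=0$ by \eqref{eq:opt}, (v$'$) & $=0$ by (iv$'$) and the above\\
\bottomrule
\end{tabular}
\end{center}
The lemma applies in each row, and \eqref{eq:id2} gives the assertions.
\end{proof}

\begin{remark}
Condition (v$'$) is used in the proof of \cite[Theorem 7.1]{M} but is absent from its statement. Some such condition is needed: the printed hypotheses do not involve $c_2$, whereas $J_2$ does. It corresponds to (2.7) in \cite{CD} and (3.3c) in \cite{ABCCV}.

In Theorem \ref{thm:nash} the two-sided form of (T3) is needed only along $\hat u$. For other controls it suffices, as printed in \cite{M}, that the $\phi_1(Y_\tau)$ be integrable with uniformly integrable negative parts. Fatou's lemma in Step 2 then gives ``$\le$'' in \eqref{eq:id2}, which is all the first row needs.
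\end{remark}

\section{Examples}\label{sec:ex}

In all the examples $\Gamma(x,z)=x+z$ and $c=1$.

\begin{example}[Both players act]\label{ex:both}
Let $X$ be a Brownian motion on $S=\R$, and let $\cZ=[0,\infty)$. Take a smooth nonincreasing $h$ which equals $1$ exactly on $(-\infty,-1]$ and vanishes on $[0,\infty)$. Put
\[
G=h(x)-(T-s)(1-x)^+,\qquad f=-\tfrac12h''(x)+(-1-x)^+-(x-1)^+ .
\]
For $\phi=h$ we have $\M\phi=1$, $D_1=\{x>-1\}$ and $D_2=\{s<T,\ x<1\}$. Moreover $\A\phi+f=(-1-x)^+-(x-1)^+$. Moving the state to $0$ whenever $x\le-1$ is a $\phi$-control. By Theorem \ref{thm:zero}, the value \eqref{eq:value} is $h(x_0)$ and player II stops once $x\ge1$. The global inequality $\A\phi+f\ge0$ required in \cite{M} fails here.
\end{example}

\begin{example}[The printed theorem is false]\label{ex:sign}
Keep the dynamics of Example \ref{ex:both}, and take $f=1$ and $G=\phi=0$. Then $\M\phi=1$, $D_1=Q$, $D_2=\emptyset$ and $\A\phi+f=1$. The equation on $D_1\cap D_2$ is vacuous, and all the other printed conditions on $\phi$ hold. However,
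\[
J(u,\rho)=\E\big[\rho-t_0+\#\{j:\tau_j\le\rho\}\big].
\]
So the game has the value $T-t_0$, which differs from $\phi(y_0)=0$ when $t_0<T$.
\end{example}

\begin{example}[One-sided integrability is not enough]\label{ex:ui}
Let $T=2$, $S=(0,\infty)\times\R$ and $\cZ=\{0\}\times\R$, with
\[
dX^1_s=(1-s)^+\big(1+(X^2_s)^2\big)^{1/4}dB_s,\qquad dX^2_s=0 .
\]
Take $f=0$, $G=(s-1)^+x_1$ and $\phi=x_1$. Then $\A\phi+f=0$, never intervening is a $\phi$-control, and (i)--(iv) hold. Up to $\tau_S$ the process $\phi(Y)$ is a nonnegative local martingale, so (T4) and the one-sided form of (T3) hold. Since $G(Y_s)$ is nondecreasing, $\rho=T$ is a best reply to every control, and the game has a value.

Start at $t_0=0$. At each time $1-2^{-j}$, $j\ge0$, at which the game is still running, make $X^2$ so large that $X^1$ hits $0$ before the next such time with conditional probability at least $\frac12$. This uses at most two impulses on average, and the game ends before time $1$ with $G=0$. The value is thus at most $2$, while $\phi=x_1$ is unbounded.
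\end{example}

\begin{example}[The candidate control need not exist]\label{ex:exist}
Keep the dynamics of Example \ref{ex:both}. Let $h$ be smooth with bounded derivatives, equal to $1$ on $(-\infty,-1]$, and strictly decreasing to $0$ on $(-1,\infty)$. Take $G=\phi=h$ and $f=-\frac12h''$. All the printed conditions on $\phi$ hold, $\phi$ is bounded and $\A\phi+f=0$. By \eqref{eq:id} the game has the value $h(x_0)$. But the infimum $\M\phi=1$ is never attained, so no $\phi$-control starts from $x_0<-1$.
\end{example}

\appendix
\section{Appendix: Technical Conditions}

\subsection*{Piecewise Smooth Functions}

The theorems of \cite{M} assume $\phi\in C^{1,2}$, but conditions (T1) and (T2) there are designed for functions whose second derivatives jump across a free boundary. The following standard mollification argument, in the spirit of the approximation theorem of \cite{OS}, covers that case.

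\begin{proposition}
Let $\Sigma$ be relatively closed in $Q$ and locally contained in finitely many Lipschitz hypersurfaces of $\R^{1+p}$. The results of Sections \ref{sec:zero} and \ref{sec:nonzero} remain true if $\phi\in C^{1,2}(Q)$ in Definition \ref{def:test} is replaced by:
\begin{enumerate}[leftmargin=12mm]
\item[\textup{(T1)}] for every $u\in\cU$, $Y^u$ almost surely spends zero time in $\Sigma$;
\item[\textup{(T2)}] $\phi$ and $\nabla\phi$ are continuous on $Q$, $\phi\in C^{1,2}(Q\setminus\Sigma)$, and $\partial_s\phi$, $\nabla^2\phi$ are bounded on $K\setminus\Sigma$ for every compact $K\subset Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Smoothness was used only for \eqref{eq:ito} and the bound $|r_\psi|\le C|\gamma|^2$, where $\psi=\chi\phi$. By the area formula, almost every line parallel to a coordinate axis meets $\Sigma\cap\operatorname{supp}\chi$ in a finite set. Along such lines, $\psi$ is Lipschitz in time and $\nabla\psi$ is Lipschitz in space. Hence the bounded functions $\partial_s\psi$ and $\nabla^2\psi$ are weak derivatives.

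Reflect $\psi$ evenly at $s=0$ and $s=T$, and mollify to obtain $\psi_\varepsilon$. Then $\psi_\varepsilon\to\psi$ and $\nabla\psi_\varepsilon\to\nabla\psi$ uniformly. The derivatives $\partial_s\psi_\varepsilon$ and $\nabla^2\psi_\varepsilon$ are uniformly bounded, and converge to those of $\psi$ off $\Sigma$ for $0<s<T$. In particular $|r_{\psi_\varepsilon}|\le C|\gamma|^2$, and this bound passes to $\psi$. Now let $\varepsilon\to0$ in \eqref{eq:ito} for $\psi_\varepsilon$. Use (T1) and dominated convergence for the $ds$-integral, dominated convergence for the $N$-integral, the It\^o isometry for $m_n$, and uniform convergence for the other terms.
\end{proof}

\subsection*{Existence of The Candidate Control}

The construction of $\hat u$ in \cite{M} appeals to boundedness of the value function. For bounded data and coercive costs it can be completed as follows. The use of subadditivity is a variant of \cite[Proposition 2.5]{C}.

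\begin{proposition}\label{prop:exist}
Let $\Gamma(x,z)=x+z$, and let $\cZ$ be closed and stable under addition. Let $c\ge\lambda>0$ be continuous and subadditive in $z$, with $\min_sc(s,z)\to\infty$ as $|z|\to\infty$. Let $f$ and $G$ be bounded. Let $\phi$ be a test function, bounded and continuous on $[0,T]\times\R^p$, with $\phi\le\M\phi$ on $Q$ and $\A\phi+f\le0$ on $D_1$ along every $u\in\cU$. Then a $\phi$-control exists.
\end{proposition}

\begin{proof}
The infimum in $\M\phi$ can be restricted to a fixed compact set. So it is attained, $\M\phi$ is continuous and $D_1$ is open in $Q$. At each $y$ choose a minimiser of largest cost. The largest cost is upper semicontinuous in $y$, so the eligible pairs $(y,z)$ form a Borel set with nonempty compact sections. Such a set has a Borel selector \cite[Theorem 18.18]{K}.

Let $z$ be chosen at $(s,x)\in Q\setminus D_1$. Suppose that $(s,x+z)$ also lies in $Q\setminus D_1$, with minimiser $z'$. Then
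\[
\M\phi(s,x)=\phi(s,x+z+z')+c(s,z)+c(s,z')\ge\phi(s,x+z+z')+c(s,z+z')\ge\M\phi(s,x).
\]
So $z+z'$ is a minimiser of cost $c(s,z)+c(s,z')>c(s,z)$, a contradiction. Each impulse therefore lands in $D_1$ or ends the game. Intervening whenever the state is in $Q\setminus D_1$ thus gives strictly increasing times $\hat\tau_j$, and \eqref{eq:opt} holds.

Let $\kappa\le\infty$ be the number of impulses. The control cut off after $k$ impulses is admissible. Apply Lemma \ref{lem} to it with $\rho=\hat\tau_k\wedge T$. The integrand of $R$ is nonpositive and the summands vanish, so
\[
\lambda\,\E[\kappa\wedge k]\le2\|\phi\|_\infty+T\|f\|_\infty .
\]
Hence $\E[\kappa]<\infty$, and the uncut control is a $\phi$-control.
\end{proof}

\end{document}
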